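\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Stability Proof for Adaptive Energy Shaping Control of a DC-DC Buck Converter With ZIP Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constant power part of a ZIP load can destabilize the converter that feeds it. For the averaged buck converter with unconstrained duty ratio and disturbances generated by a linear exosystem, He \emph{et al.} proposed an energy shaping controller (ESC) and an observer-based adaptive version (AESC). Their analysis combines the invariance principle, an induction over time and a theorem on cascades. We give one elementary proof for both controllers that uses none of these. The key observation is that, in suitable coordinates, the observer errors are voltage sources in series with resistors. One energy inequality then gives the domain of attraction, and one linear identity gives exponential convergence. We assume positive circuit parameters and a load with positive incremental conductance at the reference voltage. For the AESC, the observer condition is made precise as a Lyapunov inequality, which every constant stabilizing gain satisfies. The original domain is recovered for the ESC, and an explicit domain is obtained for the AESC.
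\end{abstract}

\begin{IEEEkeywords}
Buck converter, ZIP load, energy shaping, disturbance observer, strict Lyapunov function
\end{IEEEkeywords}

\section{Introduction}
\subsection{Literature review}
In a DC microgrid, a buck converter often supplies a ZIP load, that is, a resistor, a current sink and a constant power load (CPL) in parallel. The CPL has negative incremental conductance. The load therefore damps a voltage error only while the voltage is high enough, and an energy argument has to show that the voltage stays there.

For circuits with CPLs, Monshizadeh \emph{et al.} \cite{mon} estimate the domain of attraction by a sublevel set of the shifted energy, assuming a positive definite dissipation matrix. Integral action makes the dissipation only semidefinite. In \cite{fdm}, integral control of port-Hamiltonian systems is analyzed by LaSalle's invariance principle, and in \cite{nahata} the same principle is applied to microgrids with ZIP loads. Exponential stability and local input-to-state stability of DC networks with ZIP loads are obtained in \cite{fcs1,fcs2} for the passivity-based controllers designed there.

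For time-varying matched and mismatched disturbances, He \emph{et al.} \cite{he} combine an energy shaping controller (ESC), which has the form of the integral law in \cite{fdm}, with the disturbance observer of \cite{li}. Their main result is that the ESC is asymptotically stabilizing with an explicit domain of attraction, and that the resulting adaptive controller (AESC) is locally asymptotically stabilizing. The proof has four parts: an invariance argument for the ESC, an induction over infinitesimally spaced times for the domain, a convergence argument for the observer, and the cascade theorem \cite[Proposition 4.1]{sep}. We know of no other proof of the complete result.

\subsection{Contribution}
This paper proves that result by a single computation, with the controllers unchanged. The hypotheses are Assumption \ref{as1} (positive parameters and $v_\star^2>RP$) and, for the AESC only, Assumption \ref{as2} (a precise form of the observer condition in \cite{he}).
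\begin{enumerate}
\item[1)] Both current errors are shifted by the error of the estimated reference current. The observer errors then enter the energy balance only through the currents in the resistors. Completing squares absorbs them, so the AESC is no harder than the ESC.
\item[2)] Adding two explicit squares to the energy gives a strict Lyapunov function. No invariance principle, Barbalat lemma, linearization or cascade theorem is needed.
\item[3)] With no further work, the convergence is exponential and the AESC has an explicit domain of attraction.
\end{enumerate}

Section \ref{s2} recalls the model, the controllers and the claims of \cite{he}. Section \ref{s3} contains the proof. Section \ref{s4} evaluates the domain in an example, and Section \ref{s5} concludes.

\section{System model and problem formulation}\label{s2}
\subsection{System model}
All equations in this subsection are taken from \cite{he}. Every parameter denotes its known nominal value. The inductor current $x_1$, the capacitor voltage $x_2>0$ and the line current $x_3$ obey
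\begin{equation}\label{plant}
\left\{\begin{aligned}
L_1\dot x_1&=f_1+d_1, & f_1&:=-rx_1-x_2+E\mu,\\
C\dot x_2&=f_2+d_2, & f_2&:=x_1-x_3-I_L(x_2),\\
L_2\dot x_3&=f_3+d_3, & f_3&:=x_2-R_2x_3,
\end{aligned}\right.
\end{equation}
where $I_L(v):=v/R+i+P/v$ is the load current. The disturbances are $d_n=M_n\zeta_n$ with $\dot\zeta_n=A_n\zeta_n$, $n=1,2,3$. As in the analysis of \cite{he}, no constraint is imposed on the duty ratio $\mu$ or on the signs of the currents.

Given a constant voltage $v_\star>0$, fix a reference $x^\star=(x_1^\star,v_\star,x_3^\star)$ that solves
\begin{equation}\label{ref}
\left\{\begin{aligned}
L_1\dot x_1^\star&=-rx_1^\star-v_\star+E\mu^\star+d_1,\\
x_3^\star&=x_1^\star-I_L(v_\star)+d_2,\\
E\mu^\star&=rx_1^\star+v_\star-d_1+\tfrac{L_1}{L_2}\,(v_\star-R_2x_3^\star+d_3)-L_1M_2A_2\zeta_2 .
\end{aligned}\right.
\end{equation}
Eliminating $\mu^\star$ gives
\begin{equation}\label{ref2}
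L_2\dot x_1^\star=v_\star-R_2x_3^\star+d_3-L_2M_2A_2\zeta_2 .
\end{equation}
Since $\dot x_3^\star=\dot x_1^\star+M_2A_2\zeta_2$, the pair $(x^\star,\mu^\star)$ solves \eqref{plant}. The ESC is
\begin{equation}\label{esc}
\dot x_c=-\alpha(x_2-v_\star),\qquad
E\mu=E\mu^\star+\alpha rk\,[x_c-\alpha L_1(x_1-x_1^\star)].
\end{equation}

With $(m_1,m_2,m_3):=(L_1,C,L_2)$, continuously differentiable functions $p_n$ and gains $l_n:=p_n'$, the observer is
\begin{equation}\label{obs}
\hat\zeta_n=z_n+m_np_n(x_n),\qquad \hat d_n=M_n\hat\zeta_n,\qquad
\dot z_n=A_n\hat\zeta_n-l_n(x_n)(f_n+\hat d_n).
\end{equation}
The AESC runs a copy of \eqref{ref} with $\hat\zeta_n,\hat d_n$ in place of $\zeta_n,d_n$. This copy produces $\hat x_1^\star,\hat x_3^\star,\hat\mu^\star$, and \eqref{esc} is applied with $\hat x_1^\star,\hat\mu^\star$ in place of $x_1^\star,\mu^\star$.

\subsection{Problem formulation}
Put $\rho:=v_\star-RP/v_\star$ and
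\[
H_d:=\tfrac12L_1(x_1-x_1^\star)^2+\tfrac12C(x_2-v_\star)^2+\tfrac12L_2(x_3-x_3^\star)^2
+\tfrac k2[x_c-\alpha L_1(x_1-x_1^\star)]^2 .
\]
The result to be proved consists of three claims \cite[Propositions 1--3 and Section III-D]{he}.
\begin{enumerate}
\item[(C1)] Under the ESC and the condition $RP/(x_2v_\star)<1$, the point $(x-x^\star,x_c)=0$ is asymptotically stable.
\item[(C2)] Under the ESC, the set $\sqrt{2H_d/C}<\rho$ is forward invariant and is a domain of attraction.
\item[(C3)] If $A_n-l_n(x_n)M_n<0$ for $n=1,2,3$, the observer errors tend to zero and the loop under the AESC is locally asymptotically stable.
\end{enumerate}

\begin{assumption}\label{as1}
The constants $L_1,L_2,C,E,r,R_2,R,P,\alpha,k$ are positive, and $v_\star^2>RP$.
\end{assumption}

The last inequality is the condition in (C1) at $x_2=v_\star$. Without it the set in (C2) is empty.

The matrices in (C3) may be nonsymmetric and state dependent, and the meaning of ``$<0$'' is not specified in \cite{he}. Let $\Psi(x)$ be the block diagonal matrix with blocks $A_n-l_n(x_n)M_n$, and let $|\cdot|$ be the Euclidean norm. We use the following form of the condition.

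\begin{assumption}[AESC only]\label{as2}
There are $Q=Q^T>0$ and $\varepsilon\in(0,\infty]$ such that
\begin{equation}\label{lyap}
Q\Psi(x)+\Psi(x)^TQ\le-I
\end{equation}
whenever $|x-x^\star(t)|<\varepsilon$ for some $t\ge0$.
\end{assumption}

For constant gains this says exactly that $\Psi$ is Hurwitz. Section \ref{disc} treats nonlinear gains and shows that (C3) can fail if its condition is only required pointwise.

\section{Stability analysis of the ESC and the adaptive ESC}\label{s3}
We first write the closed loop as a circuit, and then read the result off its energy balance.

\subsection{Error dynamics}
Let $\tilde\zeta_n:=\hat\zeta_n-\zeta_n$, stacked in a vector $\tilde\zeta$, and let $\eta:=\hat x_1^\star-x_1^\star$. We subtract $\eta$ from \emph{both} current errors:
\[
e_1:=x_1-x_1^\star-\eta,\qquad e_2:=x_2-v_\star,\qquad e_3:=x_3-x_3^\star-\eta,\qquad
y:=\alpha k(x_c-\alpha L_1e_1).
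\]
The vector $\xi:=(e_1,e_2,e_3,y,\eta,\tilde\zeta)$ is an invertible linear function of $(x-x^\star,x_c,\eta,\tilde\zeta)$. The ESC is the case $\eta\equiv0$, $\tilde\zeta\equiv0$, and for it these two components are deleted everywhere below. We abbreviate
\begin{gather*}
L_c:=1/(\alpha^2k),\qquad s:=e_1-y,\qquad j:=I_L(x_2)-I_L(v_\star),\\
B:=M_2(R_2I+L_2A_2),\qquad \delta_1:=M_1\tilde\zeta_1,\qquad \delta_2:=B\tilde\zeta_2-M_3\tilde\zeta_3 .
\end{gather*}

\begin{proposition}\label{p1}
Under Assumption \ref{as1}, the closed loop satisfies
\begin{equation}\label{err}
\left\{\begin{aligned}
L_1\dot e_1&=-e_2-(rs+\delta_1), &\qquad L_c\dot y&=rs+\delta_1,\\
C\dot e_2&=e_1-e_3-j, & L_2\dot\eta&=-R_2\eta-\delta_2,\\
L_2\dot e_3&=e_2-R_2e_3+\delta_2, & \dot{\tilde\zeta}&=\Psi(x)\tilde\zeta .
\end{aligned}\right.
\end{equation}
\end{proposition}

\begin{IEEEproof}
By \eqref{plant} and \eqref{obs}, $\dot{\hat\zeta}_n=\dot z_n+l_n(f_n+d_n)=A_n\hat\zeta_n-l_nM_n\tilde\zeta_n$, which gives the equation for $\tilde\zeta$. For $\eta$, subtract \eqref{ref2} from its hatted copy and use $\hat x_3^\star-x_3^\star=\eta+M_2\tilde\zeta_2$. Since $x$ and $x^\star$ both satisfy the last two lines of \eqref{plant}, we have $C\dot e_2=e_1-e_3-j$ and $L_2(\dot e_3+\dot\eta)=e_2-R_2(e_3+\eta)$. These give the equations for $e_2$ and $e_3$. For $e_1=x_1-\hat x_1^\star$, subtract the hatted first line of \eqref{ref} from the first line of \eqref{plant} and use $E(\mu-\hat\mu^\star)=ry$. For $y$, differentiate $L_cy=x_c/\alpha-L_1e_1$.
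\end{IEEEproof}

Thus the controller is an inductor $L_c$ connected across $r$, and each occurrence of $\delta_1$ or $\delta_2$ is a voltage source in series with a resistor.

\subsection{Stability analysis}
Fix any $\kappa>\kappa_0:=\max\{|M_1|^2/(2r),\,(|B|^2+|M_3|^2)/R_2\}$ and define
\begin{gather*}
V(\xi):=\tfrac12\left(L_1e_1^2+Ce_2^2+L_2e_3^2+L_cy^2+L_2\eta^2\right)+\kappa\,\tilde\zeta^TQ\tilde\zeta,\\
N:=\{x\mid x_2\ge RP/v_\star\text{ and \eqref{lyap} holds}\},\qquad
c:=\min\left\{\tfrac12C\rho^2,\ \tfrac18\varepsilon^2\min(L_1,C,L_2)\right\}.
\end{gather*}
For the ESC, omit \eqref{lyap} from the definition of $N$ and put $\varepsilon=\infty$. Then $V=H_d$ and $c=\frac12C\rho^2$. Solutions are always taken on their maximal forward interval of existence.

\begin{proposition}\label{p2}
Consider the ESC under Assumption \ref{as1}, or the AESC under Assumptions \ref{as1} and \ref{as2}.
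\begin{enumerate}
\item[(a)] A solution with $V(\xi(0))<c$ satisfies $V<c$, $x_2>RP/v_\star$ and $x\in N$ at all times.
\item[(b)] There are $\Gamma,\lambda>0$ such that every solution along which $x\in N$ exists for all $t\ge0$ and satisfies
\[
|\xi(t)|\le\Gamma\exp(-\lambda t)\,|\xi(0)| .
\]
\end{enumerate}
In particular, $\xi=0$ is exponentially stable, and $\{V<c\}$ is an invariant domain of attraction.
\end{proposition}

\begin{IEEEproof}
\emph{(i) Energy balance.} Let $x\in N$. Then $Rj=\theta e_2$ with $\theta=1-RP/(x_2v_\star)\in[0,1]$, so $je_2\ge Rj^2$. By \eqref{lyap},
\begin{equation}\label{obsV}
\tfrac{d}{dt}\,\tilde\zeta^TQ\tilde\zeta\le-|\tilde\zeta|^2 .
\end{equation}
Differentiating $V$ along \eqref{err} and completing three squares gives
\begin{align*}
\dot V&\le-s(rs+\delta_1)-e_3(R_2e_3-\delta_2)-\eta(R_2\eta+\delta_2)-je_2-\kappa|\tilde\zeta|^2\\
&\le-\frac r2s^2-\frac{R_2}2(e_3^2+\eta^2)-Rj^2-\kappa|\tilde\zeta|^2
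+\frac{\delta_1^2}{2r}+\frac{\delta_2^2}{R_2}.
\end{align*}
The last two terms add up to at most $\kappa_0|\tilde\zeta|^2$. Hence, for a constant $b>0$,
\begin{equation}\label{diss}
\dot V\le-b|\sigma|^2\quad\text{whenever }x\in N,\qquad \sigma:=(s,e_3,\eta,j,\tilde\zeta).
\end{equation}

\emph{(ii) Invariance.} If $V<c$, then $|e_2|<\rho$ and $|x-x^\star|^2\le4(e_1^2+e_2^2+e_3^2+\eta^2)<\varepsilon^2$. So $x_2>RP/v_\star$, $x\in N$ and $\dot V\le0$. At a first time $T$ with $V=c$ we would therefore have $c\le V(\xi(0))<c$. This proves (a).

Along any solution with $x\in N$, \eqref{diss} bounds $\xi$, and $x_2\ge RP/v_\star>0$. Moreover, $\zeta_n$ and $x_1^\star$ solve linear equations. On bounded time intervals the closed-loop state thus stays in a compact subset of $\{x_2>0\}$, so the solution exists for all $t\ge0$.

\emph{(iii) Convergence.} For $a=1,2$ put
\[
h_a:=y-aCe_2+a^2CL_2e_3 .
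\]
By \eqref{err},
\begin{equation}\label{h}
\dot h_a+ah_a=\frac{rs+\delta_1}{L_c}-a(s-e_3-j)+a^2C\,[(aL_2-R_2)e_3+\delta_2]=:w_a .
\end{equation}
Each $w_a$ is a fixed linear function of $\sigma$, so $w_1^2+w_2^2\le K|\sigma|^2$ for a constant $K$. Also $\frac d{dt}h_a^2=-2ah_a^2+2h_aw_a\le-h_a^2+w_a^2$. By \eqref{diss}, the positive definite quadratic form $U(\xi):=h_1^2+h_2^2+(K+1)V/b$ satisfies, for $x\in N$,
\[
\dot U\le-\left(h_1^2+h_2^2+s^2+e_3^2+\eta^2+|\tilde\zeta|^2\right).
\]
The bracket is also a positive definite quadratic form in $\xi$. Indeed, if it vanishes, then $e_3=0$ and $y=Ce_2=2Ce_2$, so $e_2=y=0$ and $e_1=s+y=0$. Hence $\dot U\le-2\lambda U$ for some $\lambda>0$. Integrating and comparing $U$ with $|\xi|^2$ proves (b).
\end{IEEEproof}

For the ESC, the set $\{V<c\}$ is exactly the set in (C2), so (C2) and asymptotic stability follow. Part (b) also covers every solution that satisfies the condition in (C1), even one that starts outside this set. For the AESC, Proposition \ref{p2} gives (C3). Finally, \eqref{obsV} does not involve the control law. The observer alone therefore converges exponentially, for any input, along any trajectory on which \eqref{lyap} holds.

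\begin{remark}
The function $H_d$ and the level $\frac12C\rho^2$ are those of \cite{he}. Up to scaling, the coordinate $y$ comes from \cite{fdm}, where the integral law is also interpreted physically in an RLC circuit. Step (ii) is the usual sublevel set argument, used for CPLs in \cite{mon}. Adding a multiple of the observer's Lyapunov function is also standard. Step (iii) is an explicit instance of Praly's method of making a Lyapunov function strict by means of an observer \cite{praly}, and the $h_a$ are observer coordinates in the sense of Luenberger \cite{luen}. The contribution here is the form \eqref{err} of the adaptive loop and the identity \eqref{h}.
\end{remark}

\begin{remark}
For the ESC alone, and without a rate, applying LaSalle's principle takes about as much space as step (iii). The main saving is in the adaptive loop. A semidefinite dissipation cannot absorb a general perturbation, which is why a cascade theorem is normally invoked. In \eqref{err} the perturbations meet only dissipated currents, so the nominal computation already handles them. The computation also allows a moving reference. In addition, it accounts for the controller state $\eta$, which the cascade in \cite{he} omits by writing the reference errors as functions of $\tilde\zeta$ alone.
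\end{remark}

\subsection{Further discussion on Assumption \ref{as2}}\label{disc}
This subsection is not needed for the proof. Assumption \ref{as2} holds under each of the following readings of the condition in (C3).
\begin{enumerate}
\item[1)] \emph{The gains are constant and $\Psi$ is Hurwitz.} Solve $Q\Psi+\Psi^TQ=-I$ and take $\varepsilon=\infty$. All gains chosen for \eqref{obs} in \cite{he} are of this kind.
\item[2)] \emph{$\Psi(x)+\Psi(x)^T\le-\gamma I$ for all $x$, with $\gamma>0$.} Take $Q=I/\gamma$ and $\varepsilon=\infty$.
\item[3)] \emph{$\Psi(x)+\Psi(x)^T<0$ for each $x$, and the disturbances are bounded.} Then $x^\star$ is bounded, by $L_2\dot x_3^\star=v_\star-R_2x_3^\star+d_3$ and \eqref{ref}. For any finite $\varepsilon$, compactness shows that a large multiple of $I$ serves as $Q$.
\item[4)] \emph{The reference $x^\star$ is constant and $\Psi(x^\star)$ is Hurwitz.} Solve $Q\Psi(x^\star)+\Psi(x^\star)^TQ=-2I$ and choose $\varepsilon$ by continuity.
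\end{enumerate}

The restrictions in 3) and 4) cannot simply be removed. For 3), take scalar exosystems with $M_n=1$, $(A_1,A_2,A_3)=(0,1,0)$ and $(l_1,l_2,l_3)=(1/(1+x_1^2),\,2,\,1)$. Then $\Psi(x)$ is diagonal and negative definite for each $x$. Let $d_1=d_3=0$, $d_2=-\exp(t)$ and $x_3^\star=v_\star/R_2$, so that $x_1^\star$ is $\exp(t)$ plus a constant. If $x_1-x_1^\star$ stays bounded, then $\int_0^\infty l_1\,dt<\infty$. In that case $\tilde\zeta_1(t)=\tilde\zeta_1(0)\exp(-\int_0^tl_1\,d\tau)$ tends to zero only if $\tilde\zeta_1(0)=0$. The loop is therefore not asymptotically stable.

For 4), take $A_1=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $M_1=[1\ \ 0]$ and $l_1=(\nu,q(x_1))^T$ with $\nu>0$ and $q>0$. Then $A_1-l_1M_1$ is Hurwitz for each $x_1$. A sinusoidal $d_2$ gives a reference $x_1^\star=\bar x_1+\cos2t$, and we may choose $q$ with $q(x_1^\star)=1+\beta\cos2t$, where $0<\beta<1$. Along this trajectory of \eqref{plant}, the observer error obeys $\ddot\delta_1+\nu\dot\delta_1+(1+\beta\cos2t)\delta_1=0$. For small $\beta$ and sufficiently small $\nu$, this equation has unbounded solutions, by parametric resonance \cite[\S27]{ll}.

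\section{Numerical example}\label{s4}
The circuit in \cite{he} has $C=1200~\mu$F, $r=0.15~\Omega$, $R=5~\Omega$, $R_2=20~\Omega$, $P=20$ W and $v_\star=20$ V, so $\rho=15$ V. Take the observer parameters of its experiments, namely $A_n=0$, $M_n=1$ and $(l_1,l_2,l_3)=(8000,100,100)$. In SI units we may use $Q=\mathrm{diag}(1/16000,\,1/200,\,1/200)$ and $\varepsilon=\infty$, and we find $c=0.135$ and $\kappa_0=20.05$. Choose $\kappa=24$, and choose the reference with $x_1^\star(0)=\hat x_1^\star(0)$. By Proposition \ref{p2}, the errors under the AESC decay exponentially whenever, at $t=0$,
\[
H_d+0.0015\,\tilde\zeta_1^2+0.12\,(\tilde\zeta_2^2+\tilde\zeta_3^2)<0.135 .
\]
With exact initial estimates this is the domain in (C2).

\section{Conclusion}\label{s5}
Under Assumption \ref{as1} and, for the adaptive loop, Assumption \ref{as2}, the stability result of \cite{he} follows from the energy inequality \eqref{diss} and the linear identity \eqref{h}. The same computation gives exponential convergence and a domain of attraction for the AESC. Two questions lie outside both analyses.
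\begin{itemize}
\item How large is the domain of attraction when the duty ratio is restricted to $[0,1]$?
\item What remains true when the lumped disturbances depend on the state and are not generated by a linear exosystem?
\end{itemize}

\end{document}
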